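# A sharp lower bound for low-memory solvers of linear least squares problems with repeatedly masked data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear least squares problems in which each pass over a fixed $m\times n$ matrix reveals every entry independently with probability $p\in(0,1)$. For tall random sign matrices and the all-ones right-hand side, we prove that every method making $k$ passes and recording $M$ bits per pass has mean square error at least $(1-\varepsilon)\frac nm\frac{1-p}{1-p+kp}$, provided that $n/m$ and $kM/(mn)$ are below a constant depending on $p$ and $\varepsilon$. When the right-hand side is fully observed, the stochastic gradient iteration of Du and Sun, with decreasing step sizes, projection and rounding, attains this error, including the leading constant. The restriction on $kM$ is sharp up to a constant factor once $k$ exceeds a multiple of $\log m$.

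**Keywords.** linear least squares problem, partially observed data, stochastic gradient descent, memory lower bound

**AMS subject classifications:** 65F20, 65Y20, 68Q17, 68W20

## 1 Introduction

Small storage is a principal reason for using randomized iterations such as the Kaczmarz method [17]. With complete data, a well-conditioned problem can be solved with small storage and at a linear rate simultaneously. We show that this fails when entries are missing, even if every missing entry is eventually seen.

Consider the problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|_2,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $n$. The solver receives $\widehat A=[\delta_{ij}A_{ij}]$ and $\widehat b=[\delta_ib_i]$. The masks $\delta_{ij}$ and $\delta_i$ are independent Bernoulli variables with means $p\in(0,1)$ and $q\in(0,1]$. Extending a method of Ma and Needell [10], Du and Sun [6] proposed stochastic gradient descent (SGD) with
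$$g(x)=\widehat A^{\mathsf T}\Big(\frac{\widehat Ax}{p^2}-\frac{\widehat b}{pq}\Big)-\frac{1-p}{p^2}\operatorname{diag}(\widehat A^{\mathsf T}\widehat A)x\tag{2}$$
and with its restrictions to random blocks. They showed that a constant step size brings the iterates into a neighborhood of $A^\dagger b$, and they asked for better step size strategies.

Their proof needs the mask to be independent of the current iterate. Sportisse et al. [16] pointed out the same requirement in [10]. We therefore assume throughout that **the masks are drawn afresh at each access**. One access to $(\widehat A,\widehat b)$ is called a *pass*. A solver with enough memory then learns all of $A$ in logarithmically many passes, so the question is what can be achieved with less memory.

A **$(k,M)$-method** makes $k\ge1$ passes. After pass $\nu$ it writes a record $W_\nu\in\{0,1\}^M$, where $M\geq1$. The record is an arbitrary function of $\nu$, the data of that pass, all earlier records, and an independent random seed $\xi$. The output $\widetilde x$ is an arbitrary function of $W=(W_1,\dots,W_k)$ and $\xi$. Computation is not restricted. The method has *storage $M$* if it only ever consults its latest record. For suitable $M$, this model contains finite precision SGD with adaptive step sizes, momentum, averaging, or a stored history of gradients.

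Our test problem is
$$b=(1,\dots,1)^{\mathsf T},\qquad \mathcal G=\Big\{A\in\{\pm1\}^{m\times n}:\big\|\tfrac1m[A,b]^{\mathsf T}[A,b]-I\big\|_2\le\eta\Big\},\qquad\eta=(n/m)^{1/4}.$$
For large $m/n$, the set $\mathcal G$ contains almost all sign matrices, and their condition numbers are close to one. The error of a method is
$$\mathcal E=\mathbb E\|\widetilde x-A^\dagger b\|_2^2,\qquad A\text{ uniform on }\mathcal G.$$
A lower bound on $\mathcal E$ is also a worst-case lower bound.

Known lower bounds for regression with missing entries [14, 19] concern rows that are observed once, and they do not involve memory. Memory lower bounds for regression [5, 12, 15] concern complete rows and memory up to the scale $n^2$ of the normal equations. Here the relevant scale turns out to be $mn$.

The closest techniques are Fisher information and related bounds under communication constraints [1, 3, 8]. They do not directly give our result. The laws of a pass for two different sign matrices are not mutually absolutely continuous, and the unconstrained error decays exponentially in $k$. It is also known that accounting for duplicated items needs much communication [4, 20]. Those results give orders of magnitude for other input distributions, whereas we determine the leading constant of the error.

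*Main contributions.* Fix $p$ and $\varepsilon$, and let $m/n$ be sufficiently large.

- If $kM\le c(p,\varepsilon)mn$, every $(k,M)$-method has $\mathcal E\ge(1-\varepsilon)\frac nm\frac{1-p}{1-p+kp}$ (Theorem 5). There are versions for randomly sampled row blocks, under a slightly stronger restriction on storage, and for a family of square consistent systems (Corollaries 6 and 7).
- For $q=1$, projected and rounded SGD with (2) attains the same expression with $1+\varepsilon$ in place of $1-\varepsilon$. Its storage is $O(n\log(mk))$ (Theorem 8). Thus, in the range of Theorem 5, neither other step sizes nor additional memory improve the leading constant.
- If $k$ exceeds a constant multiple of $mn/M+\log m$, a $(k,M)$-method finds the exact solution with high probability (Theorem 9).

*Organization of this paper.* Notation closes this section. Section 2 proves the lower bounds, Section 3 gives the matching algorithms, and Section 4 lists some remaining questions.

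*Notation.* We write $[N]=\{1,\dots,N\}$, $e_j$ for a coordinate vector, $A_{i,:}$ for a row of $A$, $\circ$ for the entrywise product, and $\mathbb I$ for mutual information. Logarithms are natural. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change between occurrences. For a function $x$ on $\{\pm1\}^N$, let $\partial_ix=\frac12(x|_{a_i=1}-x|_{a_i=-1})$.

## 2 Lower bounds for repeatedly masked data

We begin with a general estimation problem. Let $a$ be uniform on $\{\pm1\}^N$. Pass $\nu$ reveals $\delta^\nu\circ a$, where the bits $\delta_i^\nu$ are independent of each other and of $a$, with means $p_{\nu i}\le1-\gamma$ for some $\gamma>0$. The records are
$$W_\nu=\psi_\nu(W_1,\dots,W_{\nu-1},\delta^\nu\circ a,\xi)\in\{0,1\}^M.$$

We will prove a discrete analogue of the van Trees inequality [7]. A method can learn some entries exactly, so we give each entry a weight that vanishes when the records are too sensitive to it. The main task is to control the correlations among the weighted entries.

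Fix $\beta\in(0,1/10]$. Independently of everything else, draw $u$ uniformly from $[0,\beta]$, and put each index into a set $R\subseteq[N]$ independently with probability $u$. Let $\Xi$ consist of $\xi$, $u$, $R$, and all bits $\delta_i^\nu$ with $i\in R$. This auxiliary variable is used only in the analysis.

For $z\in\{-1,0,1\}^N$ and a sequence of records $\pi=(\pi_1,\dots,\pi_k)$, define
$$\phi_\nu(z)=\mathbb P\big(\psi_\nu(\pi_1,\dots,\pi_{\nu-1},\delta^\nu\circ z,\xi)=\pi_\nu\mid\Xi\big),\qquad f_\nu(z)=\prod_{\mu\le\nu}\phi_\mu(z),\qquad f_0=1.$$
Given $\Xi$, the number $f_\nu(z)$ is the probability of the first $\nu$ records on input $z$. We suppress $\pi$ and $\Xi$ from the notation. Inside an expectation, $\pi=W$.

Let $z^i$ be $z$ with entry $i$ set to zero, and let $z^{ij}=(z^i)^j$. For $i\notin R$, restricting to the event $\delta_i^\nu=0$ gives
$$\phi_\nu(z)\ge(1-p_{\nu i})\phi_\nu(z^i).\tag{3}$$
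For distinct $i,j\notin R$, put
$$r_{\nu i}=\frac{\phi_\nu(a^i)}{\phi_\nu(a)},\qquad r_{\nu ij}=\frac{\phi_\nu(a^{ij})}{\phi_\nu(a)},$$
$$h_{\nu i}=(\sqrt{r_{\nu i}}-1)^2,\qquad d_{\nu ij}=\big(\sqrt{r_{\nu ij}}-\sqrt{r_{\nu i}r_{\nu j}}\big)^2.$$
We set $h_{\nu i}$ and $d_{\nu ij}$ to zero when an index lies in $R$. With $\mathcal F_\nu=(\Xi,a,W_1,\dots,W_\nu)$, Bayes' formula gives
$$r_{\nu i}=\frac{\mathbb P(\delta_i^\nu=0\mid\mathcal F_\nu)}{1-p_{\nu i}},\qquad r_{\nu ij}=\frac{\mathbb P(\delta_i^\nu=\delta_j^\nu=0\mid\mathcal F_\nu)}{(1-p_{\nu i})(1-p_{\nu j})}.\tag{4}$$

Finally, for $i\notin R$ define
$$\Delta_i=\max_{\nu\le k}\max_{\sigma=\pm1}\Big|\log\frac{f_\nu(a^i)}{f_\nu(a^i+\sigma e_i)}\Big|,\qquad\chi_i=\max\{0,1-\Delta_i/\beta\},\qquad w_i=\chi_i\frac{f_k(a^i)}{f_k(a)}.$$
Here $\Delta_i=\infty$ if one of the probabilities vanishes. We take $w_i=0$ if $\chi_i=0$ or $i\in R$.

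### 2.1 A general error bound

Three lemmas are needed. Lemma 1 limits what a record says about the mask. Lemma 2 shows that the weights are close to one on average, and Lemma 3 controls pairs of weights. Conditioning on a random subset to reduce correlations is the pinning idea of [11, 13]. The passage from information to Hellinger distance in Lemmas 1 and 2 follows ideas from [2, 9].

**Lemma 1.** *For every $\nu$,*
$$\sum_i\mathbb E h_{\nu i}\le\frac{2M}{\gamma},\qquad\sum_{i\ne j}\mathbb E d_{\nu ij}\le\frac{2M}{\beta\gamma^2}.$$

*Proof.* Fix $a$, $\xi$, and the masks of all other passes. Then $V=W_\nu$ is a function of the independent bits $\delta=\delta^\nu$. The probabilities in (4) are conditional probabilities given $(V,\delta_R)$.

For $u\in[0,1]$, let $F(u)$ be the average of $\mathbb I(V;\delta_R)$ over sets $R$ with inclusion probability $u$. Then $0\le F\le M$. Differentiating this polynomial and using independence of the bits, we obtain
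$$F'(u)=\sum_i\mathbb E_R\,\mathbb I(V;\delta_i\mid\delta_{R\setminus\{i\}}),\qquad F''(u)=\sum_{i\ne j}\mathbb E_R\,\mathbb I(\delta_i;\delta_j\mid V,\delta_{R\setminus\{i,j\}}).$$
Both are nonnegative. By convexity, $F'(u)\le M/(1-u)\le2M$ for $u\le\beta$. Hence $\beta^{-1}\int_0^\beta F''(u)\,du\le2M/\beta$.

For any event $B$, relative entropy satisfies $D(P\|Q)\ge(\sqrt{P(B)}-\sqrt{Q(B)})^2$. Apply this to the posterior and prior laws of $\delta_i$, with $B=\{\delta_i=0\}$. By (4), it yields $\gamma\sum_i\mathbb E[h_{\nu i}\mid u]\le F'(u)$.

Apply it also to the posterior law of $(\delta_i,\delta_j)$ and the product of its marginals, with $B=\{\delta_i=\delta_j=0\}$. It yields $\gamma^2\sum_{i\ne j}\mathbb E[d_{\nu ij}\mid u]\le F''(u)$. Now average over $u$ and the fixed variables. ∎

We will twice use the elementary inequality
$$|1-e^{-y/2}|\ge\tfrac13\min\{1,|y|\},\qquad y\in\mathbb R.\tag{5}$$

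**Lemma 2.** *We have $0\le w_i\le1$ and*
$$\sum_i\mathbb E(1-w_i)\le\frac32\beta N+\frac{40kM}{\beta^4\gamma}.\tag{6}$$
*For every $x:\{\pm1\}^N\to\mathbb R^n$ and every integrable output $\widetilde x$,*
$$\mathbb E\big[a_iw_i(x(a)-\widetilde x)\big]=\mathbb E[w_i\,\partial_ix].\tag{7}$$

*Proof.* If $w_i>0$, then $w_i\le(1-\Delta_i)e^{\Delta_i}\le1$. For fixed $\pi$ and $\Xi$, neither $\widetilde x$ nor $f_k(a)w_i$ depends on $a_i$. Averaging over $a_i$ first proves (7).

For (6), fix $\Xi$ with $i\notin R$, and fix all entries except $a_i$. Let $\mathbb P_\sigma$ be the law of the records when entry $i$ equals $\sigma\in\{-1,0,1\}$. The conditional mean of $1-w_i$ is
$$\mathbb E_0(1-\chi_i)\le\beta+\mathbb P_0(\Delta_i>\beta^2).$$

Fix $\sigma=\pm1$. By (3), $\mathbb P_0$ is absolutely continuous with respect to $\mathbb P_\sigma$. Under $\mathbb P_\sigma$, the likelihood ratio $\Lambda_\nu=\prod_{\mu\le\nu}r_{\mu i}$ is therefore a martingale. Given the earlier records, $r_{\nu i}$ has mean one, so $2-2\sqrt{r_{\nu i}}$ and $h_{\nu i}$ have the same mean.

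Let $B_\sigma$ be the event that $|\log\Lambda_\nu|>\beta^2$ for some $\nu$. Let $\nu_*$ be the first such index, or $k$ if there is none. Telescoping gives
$$\mathbb E_\sigma(\sqrt{\Lambda_{\nu_*}}-1)^2=2-2\,\mathbb E_\sigma\sqrt{\Lambda_{\nu_*}}=\mathbb E_\sigma\sum_{\nu\le\nu_*}\sqrt{\Lambda_{\nu-1}}\,h_{\nu i}\le e^{\beta^2/2}\sum_\nu\mathbb E_\sigma h_{\nu i}.$$
On $B_\sigma$, inequality (5) gives $(\sqrt{\Lambda_{\nu_*}}-1)^2\ge\beta^4\Lambda_{\nu_*}/9$. Thus
$$\mathbb P_0(B_\sigma)\le10\beta^{-4}\sum_\nu\mathbb E_\sigma h_{\nu i}.$$
Sum over the two signs and over $i$, and apply Lemma 1. The indices in $R$ contribute a further $\mathbb E|R|=\beta N/2$. This proves (6). ∎

On the set of indices with positive weight, define a symmetric matrix $K_\nu$ by
$$K_{\nu ii}=\frac1{(1-p_{\nu i})r_{\nu i}}-1,\qquad K_{\nu ij}=\frac{r_{\nu ij}}{r_{\nu i}r_{\nu j}}-1\quad(i\ne j),$$
and extend it by zero. By (4), these entries are the covariances, given $\mathcal F_\nu$, of the variables $(1-\delta_i^\nu)/\mathbb P(\delta_i^\nu=0\mid\mathcal F_\nu)$. Hence $K_\nu$ is positive semidefinite.

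**Lemma 3.** *For $i\ne j$,*
$$\Big|\mathbb E\Big[a_ia_jw_iw_j\Big(1+\sum_\nu K_{\nu ij}\Big)\Big]\Big|\le\frac{Ck}{\beta^2}\sum_\nu\mathbb E d_{\nu ij}.$$

*Proof.* Fix $\Xi$ with $i,j\notin R$, and fix all other entries of $a$. Write $\phi_\nu(\sigma,\tau)$ and $f_\nu(\sigma,\tau)$ when entries $i,j$ equal $\sigma,\tau\in\{-1,0,1\}$. Call the four pairs in $\{\pm1\}^2$ *corners*. At a corner, abbreviate $d_{\nu ij}$ to $d_\nu$, and take $f_\nu d_\nu=0$ if $f_\nu=0$. Note that $\chi_i=\chi_i(\tau)$ and $\chi_j=\chi_j(\sigma)$. The conditional expectation to be bounded is $\frac14\sum_\pi S$, where
$$S=\sum_{\text{corners}}\sigma\tau\,f_k(\sigma,\tau)\,w_iw_j\Big(1+\sum_\nu K_{\nu ij}\Big).$$

Call a corner $(\sigma,\tau)$ *$\nu$-active* if, for all $\mu\le\nu$, the four ratios
$$\frac{f_\mu(0,\tau)}{f_\mu(\pm1,\tau)},\qquad\frac{f_\mu(\sigma,0)}{f_\mu(\sigma,\pm1)}$$
are defined and lie in $[e^{-\beta},e^\beta]$. Only $k$-active corners contribute to $S$. At a $\nu$-active corner,
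$$r_{\nu i}r_{\nu j}\ge e^{-4\beta}\ge\tfrac12.\tag{8}$$

If $\phi_\nu(0,0)>0$, all nine values of $\phi_\nu$ are positive by (3). In that case set
$$J_\nu(\sigma,\tau)=\log\frac{\phi_\nu(0,0)\phi_\nu(\sigma,\tau)}{\phi_\nu(0,\tau)\phi_\nu(\sigma,0)},\qquad\theta_\nu=\max_{\text{corners}}|J_\nu|.$$
Otherwise set $\theta_\nu=\infty$. Let $\Gamma_\nu=\sum_{\mu\le\nu}\theta_\mu$. When this is finite, let $G_\nu=\sum_{\mu\le\nu}J_\mu$.

*Step 1.* We show that
$$|S|\le\frac C{\beta^2}\sum_{k\text{-active corners}}f_k(\sigma,\tau)\Big(\min\{1,\Gamma_k\}^2+k\sum_\nu d_\nu(\sigma,\tau)\Big).\tag{9}$$

Suppose first that $\Gamma_k\le1$. Then
$$S=f_k(0,0)\sum_{\text{corners}}\sigma\tau\,\chi_i(\tau)\chi_j(\sigma)\,e^{-G_k}\Big(1+\sum_\nu(e^{J_\nu}-1)\Big).$$
Since $|e^y-1-y|\le y^2$ for $|y|\le1$,
$$\Big|e^{-G_k}\Big(1+\sum_\nu(e^{J_\nu}-1)\Big)-1\Big|\le2e\,\Gamma_k^2.$$
Moreover,
$$\log\frac{f_\nu(0,\tau)}{f_\nu(\sigma,\tau)}=\log\frac{f_\nu(0,0)}{f_\nu(\sigma,0)}-G_\nu(\sigma,\tau),$$
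and the first term on the right does not depend on $\tau$. Hence $|\chi_i(1)-\chi_i(-1)|\le2\Gamma_k/\beta$, and likewise for $\chi_j$. It follows that
$$\Big|\sum_{\text{corners}}\sigma\tau\chi_i(\tau)\chi_j(\sigma)\Big|=|\chi_i(1)-\chi_i(-1)|\,|\chi_j(1)-\chi_j(-1)|\le\frac{4\Gamma_k^2}{\beta^2}.$$
Thus $|S|\le C\beta^{-2}f_k(0,0)\Gamma_k^2$. If no corner is $k$-active, then $S=0$. If $(\sigma,\tau)$ is $k$-active, then $f_k(0,0)\le e^{1+2\beta}f_k(\sigma,\tau)$. This gives (9).

Suppose next that $\Gamma_k>1$. At a $k$-active corner write $K_{\nu ij}=y^2-1$ with $y\ge0$. By (8), $(y-1)^2\le2d_\nu$. Therefore
$$|K_{\nu ij}|\le2|y-1|+(y-1)^2\le\frac1k+4kd_\nu.$$
Since $w_iw_j\le1$, (9) follows again.

*Step 2.* We show that if $(\sigma,\tau)$ is $\nu$-active and $\Gamma_{\nu-1}\le1$, then
$$f_\nu(\sigma,\tau)\min\{1,\theta_\nu\}^2\le C\sum_{\text{corners }(\sigma',\tau')}f_\nu(\sigma',\tau')\,d_\nu(\sigma',\tau').\tag{10}$$

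Activity implies that $f_{\nu-1}(-\sigma,\tau)$ and $f_{\nu-1}(\sigma,-\tau)$ are at least $e^{-2\beta}f_{\nu-1}(\sigma,\tau)$. Also,
$$\Big|\log\frac{f_{\nu-1}(\sigma,\tau)f_{\nu-1}(-\sigma,-\tau)}{f_{\nu-1}(-\sigma,\tau)f_{\nu-1}(\sigma,-\tau)}\Big|=\Big|\sum_{\text{corners}}\sigma'\tau'G_{\nu-1}(\sigma',\tau')\Big|\le4.$$
So $f_{\nu-1}(\sigma,\tau)\le Cf_{\nu-1}(\sigma',\tau')$ at every corner. It remains to find one corner at which $\phi_\nu d_\nu\ge\phi_\nu(\sigma,\tau)\min\{1,\theta_\nu\}^2/72$.

If $r_{\nu ij}\le r_{\nu i}r_{\nu j}/4$ at $(\sigma,\tau)$, then (8) gives $d_\nu(\sigma,\tau)\ge1/8$, and that corner works. Otherwise $\phi_\nu(0,0)\ge\phi_\nu(\sigma,\tau)/8>0$. At a corner where $|J_\nu|=\theta_\nu$, inequality (5) then gives
$$\phi_\nu d_\nu=\phi_\nu(0,0)(1-e^{-J_\nu/2})^2\ge\tfrac1{72}\phi_\nu(\sigma,\tau)\min\{1,\theta_\nu\}^2.$$
This proves (10).

*Step 3.* Stop the sum defining $\Gamma_k$ when it first exceeds one. The Cauchy–Schwarz inequality gives
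$$\min\{1,\Gamma_k\}^2\le k\sum_\nu\min\{1,\theta_\nu\}^2\,\mathbf 1\{\Gamma_{\nu-1}\le1\}.$$
Insert this into (9) and sum over $\pi$. In the term indexed by $\nu$, weaken "$k$-active" to "$\nu$-active". Summing over $\pi_{\nu+1},\dots,\pi_k$ then replaces $f_k$ by $f_\nu$. By (10),
$$\sum_\pi|S|\le\frac{Ck}{\beta^2}\sum_\nu\sum_{\text{corners}}\ \sum_{\pi_1,\dots,\pi_\nu}f_\nu d_\nu.$$
Divide by four and average over the fixed variables. ∎

The three lemmas combine into the following inequality.

**Theorem 4.** *Let $x:\{\pm1\}^N\to\mathbb R^n$, let $v_1,\dots,v_N$ be unit vectors, and let $\lambda>0$. Suppose that*
$$\frac1N\sum_i\mathbb E|v_i^{\mathsf T}\partial_ix-\lambda|\le\beta\lambda\tag{11}$$
*and $kM\le\beta^5\gamma N/80$. Then every $(k,M)$-method satisfies*
$$\mathbb E\|\widetilde x-x(a)\|_2^2\ge\frac{(1-3\beta)^2\lambda^2N^2}{N+\Omega+C\beta^{-3}\gamma^{-2}k^2M},\qquad\Omega=\sum_{\nu,i}\frac{p_{\nu i}}{1-p_{\nu i}}.\tag{12}$$

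*Proof.* We may assume that the error is finite. Put $Z=\sum_ia_iw_iv_i$. By (6), (7), and (11),
$$\mathbb E\big[Z^{\mathsf T}(x(a)-\widetilde x)\big]=\sum_i\mathbb E[w_iv_i^{\mathsf T}\partial_ix]\ge(1-3\beta)\lambda N.\tag{13}$$
The Gram matrix of the vectors $a_iw_iv_i$ and the matrix $K_\nu$ are both positive semidefinite. Their Frobenius inner product is therefore nonnegative, and
$$\|Z\|_2^2\le\sum_{i,j}v_i^{\mathsf T}v_j\,a_ia_jw_iw_j\Big(1+\sum_\nu K_{\nu ij}\Big).$$
By Lemmas 1 and 3, the terms with $i\ne j$ have total expectation at most $C\beta^{-3}\gamma^{-2}k^2M$.

For the diagonal terms with $i\notin R$, use $f_k(a)w_i^2\le f_k(a^i)$ and (3) to get
$$\mathbb E[w_i^2K_{\nu ii}\mid\Xi,a]\le\sum_{\pi:\,f_k(a^i)>0}f_k(a^i)\Big(\frac{\phi_\nu(a)}{(1-p_{\nu i})\phi_\nu(a^i)}-1\Big)\le\frac1{1-p_{\nu i}}-1.$$
The last step sums out the records in reverse order. The diagonal terms thus contribute at most $N+\Omega$. Hence $\mathbb E\|Z\|_2^2$ is at most the denominator in (12). Apply the Cauchy–Schwarz inequality to (13). ∎

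### 2.2 Application to least squares problems

We use a standard estimate [18, Theorem 4.6.1]. If $X$ is a uniform $m\times d$ sign matrix and $y\geq0$, then with probability at least $1-2e^{-y^2}$,
$$\|X^{\mathsf T}X/m-I\|_2\le\max\{\kappa,\kappa^2\},\qquad\kappa=C(\sqrt d+y)/\sqrt m.$$
Multiplying the rows of $[A,b]$ by independent signs does not change its Gram matrix. So, for a uniform sign matrix $A$ and sufficiently large $m/n$,
$$\mathbb P(A\notin\mathcal G)\le2e^{-c_0\sqrt m}.\tag{14}$$
From now on $\eta\le1/2$. For $A\in\mathcal G$ and $H=m(A^{\mathsf T}A)^{-1}$, we have
$$\|A^\dagger b\|_2\le2\eta,\qquad\|H-I\|_2\le2\eta,\qquad\frac1m\sum_i|A_{i,:}z|\le2\|z\|_2\quad(z\in\mathbb R^n).\tag{15}$$
Write $\omega=p/(1-p)$. We can now prove the main result.

**Theorem 5.** *For $p,\varepsilon\in(0,1)$ there is $c=c(p,\varepsilon)>0$ with the following property. If $n\le cm$ and $kM\le cmn$, then for every $q\in(0,1]$, every $(k,M)$-method has*
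$$\mathcal E\ge(1-\varepsilon)\,\frac nm\,\frac{1-p}{1-p+kp}.\tag{16}$$

*Proof.* Since $b$ is fixed, its masks can be included in the seed. Let $A$ be uniform on all sign matrices, so $N=mn$. Define $x(A)=A^\dagger b$ on $\mathcal G$ and $x(A)=0$ elsewhere. Projecting the output onto the unit ball does not increase $\mathcal E$. After this projection,
$$\mathcal E\ge\mathbb E\|\widetilde x-x(A)\|_2^2-\mathbb P(A\notin\mathcal G).\tag{17}$$

We verify (11) with $v_{(i,j)}=e_j$ and $\lambda=1/m$. Let $A^\pm$ be $A$ with entry $(i,j)$ set to $\pm1$. Suppose both lie in $\mathcal G$, and denote their solutions and scaled inverse Gram matrices by $x^\pm$ and $H^\pm$. The normal equations and $A^+=A^-+2e_ie_j^{\mathsf T}$ give
$$m\,\partial_{(i,j)}x=H^+\big((1-A^-_{i,:}x^-)e_j-x_j^-(A^+_{i,:})^{\mathsf T}\big).$$
By (15),
$$|m\,e_j^{\mathsf T}\partial_{(i,j)}x-1|\le2\eta+2|A^-_{i,:}x^-|+2\eta|A^+_{i,:}H^+e_j|.$$
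If either matrix lies outside $\mathcal G$, the left side is at most $m+1$.

Every nonnegative function $F$ satisfies $\mathbb EF(A^\pm)\le2\mathbb EF(A)$. Using this and (15), we obtain
$$\frac1{mn}\sum_{i,j}\mathbb E|m\,e_j^{\mathsf T}\partial_{(i,j)}x-1|\le34\eta+2(m+1)\mathbb P(A\notin\mathcal G).$$
Take $\beta=\varepsilon/10$ and $\gamma=1-p$. For small enough $c$, the right side is at most $\beta$ by (14), so (11) holds. Decreasing $c$, we also have $kM\le\beta^5\gamma N/80$, and the denominator in (12) is at most $(1+\beta)N(1+k\omega)$. Hence
$$\mathbb E\|\widetilde x-x(A)\|_2^2\ge(1-7\beta)\frac n{m(1+k\omega)}.$$
Since $k\le mn$, we have $n/(m(1+k\omega))\ge(1-p)/m^2$. By (14), the last term in (17) is at most $\beta$ times this quantity when $c$ is small. This proves (16). ∎

The block method of [6] draws one of $s$ row blocks at each iteration, with replacement. The same bound holds in that setting if $s$ iterations are counted as one pass.

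**Corollary 6.** *Let $p,\varepsilon,\zeta\in(0,1)$, and partition the rows into $s$ blocks. Consider a method that performs $ks$ iterations and keeps $M$ bits between iterations. At each iteration it receives the index and the freshly masked rows of an independent, uniformly chosen block. If $n\le c(p,\varepsilon,\zeta)m$ and $kM\le(mn)^{1-\zeta}$, then (16) holds.*

*Proof.* Let $N=mn$, $T=N^{\zeta/3}$, and $\ell=\lceil s/T\rceil$. Divide the iterations into $k'\le2kT$ consecutive rounds of length at most $\ell$. Condition on the sequence of blocks.

Suppose an entry is accessed $\mu$ times in a round. It is then seen at least once with probability $1-(1-p)^\mu$. Given whether it is seen, its $\mu$ individual masks can be generated from the seed. Thus the rounds can be simulated by a $(k',M)$-method with these observation probabilities.

For a round of length $\ell'\le\ell$, averaging over the blocks gives
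$$\mathbb E\big[(1-p)^{-\mu}-1\big]=(1+\omega/s)^{\ell'}-1\le\frac{\ell'\omega}s\,e^{\omega/T}.$$
Therefore $\mathbb E\Omega\le Nk\omega e^{\omega/T}$.

Let $L=\lceil9/\zeta\rceil$, and let $B$ be the event that no block occurs more than $L$ times in any round. Then
$$\mathbb P(B^c)\le ks\binom{\ell-1}{L}s^{-L}\le N^2T^{-L}\le1/N.$$
We have $k'M\le2N^{1-2\zeta/3}$ and $k'^2M\le4kN^{1-\zeta/3}$. So, for small $c$, Theorem 4 applies on $B$ with $\gamma=(1-p)^L$ and with the target $x(A)$ and $\beta$ used above.

Let $D$ be the denominator in (12). As $N\to\infty$, we have $\mathbb ED\le(1+o(1))N(1+k\omega)$. Also, $\mathbb E[\mathbf 1_B/D]\ge\mathbb P(B)^2/\mathbb ED$ by the Cauchy–Schwarz inequality. Average (12) over the blocks, and finish with (14) and (17) as before. ∎

The obstruction also occurs with zero residual.

**Corollary 7.** *Let $p,\varepsilon\in(0,1)$, let $X$ be a uniform $d\times d$ sign matrix, and set*
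$$A=\begin{bmatrix}I&-X/\sqrt d\\0&I\end{bmatrix},\qquad b=\begin{bmatrix}0\\\mathbf 1\end{bmatrix}.$$
*If $kM\le c(p,\varepsilon)d^2$, every $(k,M)$-method satisfies*
$$\mathbb E\|\widetilde x-A^{-1}b\|_2^2\ge(1-\varepsilon)\,d\,\frac{1-p}{1-p+kp}.$$

*Proof.* The solution is $(X\mathbf 1/\sqrt d,\mathbf 1)$. Masks of the fixed entries can be generated from the seed. Apply Theorem 4 with $N=d^2$, $v_{(i,j)}=e_i$, $\lambda=d^{-1/2}$, and $\beta=\varepsilon/10$. The left side of (11) is zero. ∎

## 3 Matching upper bounds

We return to the test problem $\mathcal G$. Algorithm 1 is the iteration of [6] with one row block and one column block. We use harmonic step sizes, and add projection and rounding so that the storage can be counted in bits. Put $\vartheta=1/(pq)-1$.

> **Algorithm 1:** Finite precision SGD for repeatedly masked data
>
> Set $x^0=0$. For $\nu=1,\dots,k$:
>
> 1. Make a pass and compute $g(x^{\nu-1})$ from (2).
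> 2. Set $\alpha_\nu=1/\big((1-\eta)m(\nu+\vartheta)\big)$.
> 3. Project $x^{\nu-1}-\alpha_\nu g(x^{\nu-1})$ onto the ball $\|x\|_2\le2\eta$.
> 4. Obtain $x^\nu$ by unbiased random rounding of each coordinate to an adjacent multiple of $1/(m(\nu+\vartheta))$.
>
> Output $x^k$.

**Theorem 8.** *Let $p,\varepsilon\in(0,1)$, $q\in(0,1]$, and $n\le c(p,\varepsilon)m$. For every $k\geq1$, Algorithm 1 has storage $O(n\log(mk/(pq)))$ and*
$$\mathcal E\le(1+\varepsilon)\,\frac nm\,\frac{1-pq}{1-pq+kpq}.$$

*Proof.* The iterates satisfy $\|x^\nu\|_2\le2\eta+\sqrt n/m\le3\eta$. Together with step 4, this gives the storage bound. Below, $o(1)$ refers to $n/m\to0$ with $p$ fixed. It is uniform in $k$ and $q$, because $\vartheta\ge(1-p)/p$.

Fix $A\in\mathcal G$ and $\|x\|_2\le3\eta$. Coordinate $j$ of (2) is
$$\sum_i\frac{\delta_{ij}}pA_{ij}\Big(A_{ij}x_j+\sum_{l\ne j}\frac{\delta_{il}}pA_{il}x_l\Big)-\sum_i\frac{\delta_{ij}\delta_i}{pq}A_{ij}.$$
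Masks in different rows are independent. The variances of the first sum, added over $j$, are therefore at most
$$\frac np\Big(\|Ax\|_2^2+m\frac{1-p}p\|x\|_2^2\Big)\le\frac{18\eta^2mn}{p^2}.$$
Those of the second sum add up to $mn\vartheta$. Thus $g(x)$ has mean $A^{\mathsf T}A(x-A^\dagger b)$ and total variance at most $(1+o(1))mn\vartheta$.

For small $\eta$ we have $(1+\eta)/(1-\eta)\le1/p\le\nu+\vartheta$, and hence $\|I-\alpha_\nu A^{\mathsf T}A\|_2\le1-1/(\nu+\vartheta)$. By (15), projection does not increase the error. Rounding adds at most $n/(4m^2(\nu+\vartheta)^2)$ to its mean square. The error $\mathcal E_\nu$ of $x^\nu$ therefore satisfies
$$(\nu+\vartheta)^2\mathcal E_\nu\le(\nu-1+\vartheta)^2\mathcal E_{\nu-1}+(1+o(1))\frac{n\vartheta}m.$$
A uniform sign matrix has $\mathbb E\|A^{\mathsf T}b\|_2^2=mn$. Hence $\mathcal E_0\le(1+o(1))n/m$ by (14) and (15). Summing the recursion gives $\mathcal E_k\le(1+o(1))\frac nm\frac\vartheta{k+\vartheta}$, as claimed. ∎

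For $q=1$, Theorems 5 and 8 have the same leading constant. For $q<1$, their leading terms differ by a factor of at most $(1-pq)/(q(1-p))$. The next result shows why the restriction on $kM$ is needed.

**Theorem 9.** *Let $\rho\in(0,1/2)$ and $\eta\le1/2$.*

*(i) If $M\ge2$ and $k\ge Cp^{-1}\big(mn/M+\log(mn/\rho)\big)$, there is a $(k,M)$-method that returns $A^\dagger b$ with probability at least $1-\rho$ for every $A\in\mathcal G$. It has $\mathcal E\le\rho$.*

*(ii) If $Cn\log(m/\rho)\le M\le mn$ and $k\ge Cp^{-1}(mn/M)\log^2(m/\rho)$, there is a method with $k$ passes and storage $M$ for which $\mathcal E\le\rho$.*

*Proof.* (i) Let $\ell=\lfloor M/2\rfloor$. In each pass, record the masked values of the first $\ell$ entries that are still unknown, or of all unknown entries if fewer remain. While at least $\ell$ remain, a pass makes $\ell$ independent trials with success probability $p$.

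By Chernoff's bound, after $\lceil(2mn+8\log(2/\rho))/(p\ell)\rceil$ passes fewer than $\ell$ entries remain, except with probability $\rho/2$. Another $\lceil p^{-1}\log(2mn/\rho)\rceil$ passes reveal all of them, except with probability $\rho/2$. Output $A^\dagger b$ if $A$ is known and zero otherwise. The error bound follows from $\|A^\dagger b\|_2\le1$.

(ii) Starting from zero, perform $J=\lceil\log_2(4/\sqrt\rho)\rceil$ steps of $x\leftarrow x-A^{\mathsf T}(Ax-b)/m$. After each step, round to the nearest multiples of $1/Q$, where $Q=\lceil4\sqrt{n/\rho}\rceil$. The iteration contracts by a factor of at most $1/2$, so the final error has norm at most $2^{-J}+\sqrt n/Q\le\sqrt\rho/2$. The iterate and the exact partial sums of $\sum_i(A_{i,:})^{\mathsf T}(A_{i,:}x-1)$ need $O(n\log(m/\rho))$ bits.

To form this sum, process the rows in batches of $\lfloor M/(4n)\rfloor$. Keep a batch in memory, using two bits per entry, for $\lceil p^{-1}\log(2Jmn/\rho)\rceil$ passes. With probability at least $1-\rho/2$, every batch is completed in every step. Output zero if one is not. The mean square error is at most $\rho$, and the number of passes is as stated. ∎

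Together, Theorems 5, 8, and 9(i) determine the complexity of the test problem. Fix $p$ and $q$, let $m/n$ be large, and let $0<\rho\le1/4$. Suppose that $C_{p,q}\,n\log m\le M\le mn/\log(m/\rho)$. Then the least $k$ for which some $(k,M)$-method has $\mathcal E\le\rho n/m$ is
$$\Theta\big(\min\{1/\rho,\ mn/M\}\big).$$
With complete data, the iteration in part (ii) needs only $O(\log(m/\rho))$ passes and $O(n\log(m/\rho))$ bits.

## 4 Concluding remarks

For tall random sign matrices with fresh masks and a fully observed all-ones right-hand side, the stochastic gradient of Du and Sun gives the best possible leading constant once it is combined with harmonic step sizes. Improving that constant requires recording a number of bits proportional to the size of the matrix. On this problem, this settles their question about step size strategies.

Two questions remain. For methods that overwrite their storage, Theorems 5 and 9(ii) locate the threshold only up to logarithmic factors. For consistent systems, Corollary 7 treats a square family, and we have not determined the optimal error when such a system is much taller than it is wide.
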